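# RECIPROCAL GAPS: A SHORT PROOF OF WINNER-TAKE-ALL ENTROPY COLLAPSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a mean-field model of group relative policy optimization (GRPO), correct solutions concentrate on their initial leaders, incorrect solutions become equally likely, and the error probability vanishes. The existing proof finds the first two limits by solving the dynamics in two auxiliary clocks. We show that no solution formula is needed. Within each block, every difference of reciprocal probabilities obeys one homogeneous linear equation. These differences grow exponentially among correct modes and decay exponentially among incorrect modes. Both limits, including ties, follow in a few lines. The resulting proof of the full entropy-collapse theorem uses only elementary calculus.

## 1 INTRODUCTION

A verifier that rewards all correct answers equally can still train a policy to use only one of them. The main theorem of *Winner-Take-All: Where Exponential Entropy Collapse Comes From in Reinforcement Learning for LLMs* (Anonymous, 2026, Theorem 3.1) makes this precise for a finite-mode model of GRPO. It determines how the conditional entropies change and where the policy converges.

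Most of the work in that proof goes into the limits. It derives a closed form for every probability as a function of an auxiliary clock, determines where each clock goes, and takes limits in the closed forms. Our proof compares two modes directly. If $y_i,y_j$ are conditional probabilities of correct modes and $s_2=\sum_k y_k^2$, then

$$
\frac{\mathrm d}{\mathrm d\tau}\Big(\frac1{y_j}-\frac1{y_i}\Big)=s_2\Big(\frac1{y_j}-\frac1{y_i}\Big).
$$

With $K$ correct modes, $s_2\ge 1/K$. A mode that starts behind another therefore has $1/y_j\to\infty$, and modes that start tied remain tied. For incorrect modes the sign is reversed, so every gap closes.

**Relation to prior work.** The model, its concentration result, and its scalar solution are due to Rad et al. (2026). Anonymous (2026) builds the entropy theorem on them. Passing to reciprocals is the classical Bernoulli substitution, and we take it from the first step of their solution. The gap identity can also be recovered from their formulas by subtraction. Our contribution is to subtract before integrating, which makes the rest of the solution unnecessary. We know of no earlier proof that proceeds this way.

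The correct-block equation is the replicator equation for hyperbolic growth (Eigen & Schuster, 1979; Hofbauer & Sigmund, 1998). Dexheimer et al. (2025) study it in Hebbian learning, proving monotonicity of convex functionals and exponential convergence under a strict initial lead. Sinha et al. (2026) and Hou et al. (2026) explain concentration in policy optimization through log-ratios, and d'Aliberti et al. (2026) state the unique-leader limit for solution modes. Our entropy calculation is the standard one, combining the covariance identity of Price (1970) with Chebyshev's association argument. The proof below does not rely on any result from these works.

**Contributions.**

- **We prove the whole theorem without solving the flow.** One identity gives the monotonicity statements and a second gives the conditional limits. Each covers both blocks (Section 3).
- **We recover the terminal entropy law from the same identities.** The derivation also covers tied leaders (Section 4).

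## 2 SOLUTION MODES AND THE COLLISION FLOW

There are $K\ge1$ correct and $M\ge1$ incorrect modes, both finite. The error probability is $p$. The probability vectors $y\in\mathbb R^K$ and $z\in\mathbb R^M$ describe the two blocks conditionally, so the policy is $((1-p)y,\,pz)$. Put $s_2=\sum_jy_j^2$ and $t_2=\sum_mz_m^2$. With dots denoting derivatives in the model's internal time $\tau$, the flow is

$$
\dot y_j=y_j(y_j-s_2),\qquad \dot z_m=-z_m(z_m-t_2),\qquad \dot p=-p(1-p)(s_2+t_2). \tag{2.1}
$$

It starts from strictly positive probability vectors $y(0)=q$ and $z(0)=r$, with $p(0)=p_0\in(0,1)$.

We treat the two blocks together by writing

$$
\dot x_j=\sigma x_j(x_j-c),\qquad c=\sum_jx_j^2, \tag{2.2}
$$

where $(x,c,\sigma)$ is $(y,s_2,+1)$ or $(z,t_2,-1)$. The Shannon and Rényi-2 entropies are $H_x=-\sum_jx_j\log x_j$ and $H_2(x)=-\log c$. The Shannon entropy of the full policy is

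$$
H_{\rm mode}=-p\log p-(1-p)\log(1-p)+(1-p)H_y+pH_z .
$$

The only equation we integrate is the scalar linear one with a continuous coefficient:

$$
\dot w=a(\tau)\,w\quad\Longrightarrow\quad w(\tau)=w(0)\exp\int_0^\tau a. \tag{2.3}
$$

It also shows that the flow is well defined. The quantities $x_j$, $\,1-\sum_jx_j$, $\,p$, and $1-p$ satisfy (2.3), with respective coefficients $\sigma(x_j-c)$, $\,-\sigma c$, $\,-(1-p)(s_2+t_2)$, and $p(s_2+t_2)$. Hence $y$ and $z$ remain positive probability vectors and $p$ remains in $(0,1)$. The solution of the polynomial system (2.1) is therefore bounded and exists for all $\tau\ge0$.

## 3 ENTROPY COLLAPSE FROM RECIPROCAL GAPS

The following is Theorem 3.1 of Anonymous (2026).

**Theorem 3.1** (Entropy and limiting support). *Let $\mathcal M_\star=\{j:q_j=\max_iq_i\}$ be the set of initial leaders, and let $m_\star=|\mathcal M_\star|$. The solution of (2.1) has the following properties.*

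*(a) The collision probabilities obey*

$$
\dot s_2=2\sum_jy_j(y_j-s_2)^2\ge0,\qquad \dot t_2=-2\sum_mz_m(z_m-t_2)^2\le0 .
$$

*Thus $H_2(y)$ never increases and $H_2(z)$ never decreases.*

*(b) The Shannon entropies obey*

$$
\dot H_y=-\operatorname{Cov}_{j\sim y}(y_j,\log y_j)\le0,\qquad \dot H_z=\operatorname{Cov}_{m\sim z}(z_m,\log z_m)\ge0 .
$$

*(c) As $\tau\to\infty$,*

$$
y\to m_\star^{-1}\mathbf 1_{\mathcal M_\star},\qquad z\to M^{-1}\mathbf 1,\qquad p\to0,
$$

*and $H_y$, $H_2(y)$, and $H_{\rm mode}$ all tend to $\log m_\star$. In particular, if there is one initial leader, the policy converges to that correct mode.*

**Proof.** *(a) and (b).* When $j$ is drawn from $x$, the mean of $x_j$ is $c$. So for any function $f$ on $(0,1]$, equation (2.2) gives

$$
\sum_jf(x_j)\,\dot x_j=\sigma\operatorname{Cov}_{j\sim x}\big(x_j,f(x_j)\big)=\sigma\sum_jx_j(x_j-c)\big(f(x_j)-f(c)\big). \tag{3.1}
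$$

If $f$ is increasing, every term of the last sum is nonnegative. For $f(u)=2u$ the left side is $\dot c$, which proves (a). For $f(u)=1+\log u$ it is $-\dot H_x$, which proves (b).

*(c).* By (2.2), the derivative of $1/x_j$ is $\sigma c/x_j-\sigma$. The constant cancels in a difference, and $p$ satisfies an equation of the same form:

$$
\frac{\mathrm d}{\mathrm d\tau}\Big(\frac1{x_j}-\frac1{x_i}\Big)=\sigma c\Big(\frac1{x_j}-\frac1{x_i}\Big),\qquad
\frac{\mathrm d}{\mathrm d\tau}\Big(\frac1p-1\Big)=(s_2+t_2)\Big(\frac1p-1\Big).
$$

With $S=\int_0^\tau s_2$ and $T=\int_0^\tau t_2$, formula (2.3) yields

$$
\frac1{y_j}-\frac1{y_i}=\Big(\frac1{q_j}-\frac1{q_i}\Big)e^{S},\qquad
\frac1{z_m}-\frac1{z_\ell}=\Big(\frac1{r_m}-\frac1{r_\ell}\Big)e^{-T},\qquad
\frac1p-1=\Big(\frac1{p_0}-1\Big)e^{S+T}. \tag{3.2}
$$

By Cauchy–Schwarz, $s_2\ge1/K$ and $t_2\ge1/M$, so $S,T\to\infty$. The three identities now give the three limits.

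- Fix $i\in\mathcal M_\star$. If $j\in\mathcal M_\star$, then $y_j=y_i$ at all times. Otherwise $1/y_j\ge(1/q_j-1/q_i)e^S\to\infty$, so $y_j\to0$. Since $y$ sums to one, $y\to m_\star^{-1}\mathbf 1_{\mathcal M_\star}$.
- Since $z_mz_\ell\le1$, we have $|z_m-z_\ell|\le|1/z_m-1/z_\ell|\to0$. Since $z$ sums to one, $z\to M^{-1}\mathbf 1$.
- Since $p_0<1$, we have $1/p\to\infty$, so $p\to0$.

With $0\log0=0$, the entropies are continuous on the closed simplices, and their limits follow by substitution. $\square$

*Remark* 3.2 (The appendix form of the theorem). Theorem C.1 of Anonymous (2026) restates the result with a few additions, which are also covered. For strictly increasing $f$, the last sum in (3.1) vanishes exactly when every $x_j$ equals $c$. Equality in (a) or (b) therefore holds exactly when the block is uniform. The gaps in (3.2) keep their signs, so both blocks preserve their rankings and ties. Dividing (2.2) by $x_j$ and subtracting gives $\frac{\mathrm d}{\mathrm d\tau}\log(x_i/x_j)=\sigma(x_i-x_j)$. Dividing the equation for $p$ by $p(1-p)$ gives $\frac{\mathrm d}{\mathrm d\tau}\operatorname{logit}p=-(s_2+t_2)$.

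## 4 FROM RECIPROCAL GAPS TO THE TERMINAL ENTROPY LAW

This section is not needed for Theorem 3.1. It shows that the shorter proof still determines the exact decay rates. For a unique leader, Anonymous (2026, equation (7.11) and Appendix D) expands the scalar solution to obtain $H_y\sim Cp^{M/(M+1)}|\log p|$ and evaluates $C$. The identities (3.2) give the form of this law for any number of leaders.

**Corollary 4.1** (Terminal law with ties). *Suppose $m_\star<K$. There are positive constants $b_j$, $b$, and $C$ such that, as $\tau\to\infty$,*

$$
y_j\sim b_je^{-\tau/m_\star}\quad(j\notin\mathcal M_\star),\qquad p\sim b\,e^{-(1/m_\star+1/M)\tau}, \tag{4.1}
$$

*and*

$$
H_y-\log m_\star\sim C\,p^{\alpha}|\log p|,\qquad \alpha=\frac{M}{M+m_\star}. \tag{4.2}
$$

**Proof.** Let $\varepsilon=\sum_{j\notin\mathcal M_\star}y_j$, so that each leader $i$ has $y_i=(1-\varepsilon)/m_\star$. Since $1/y_i\to m_\star$, the first identity in (3.2) gives

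$$
y_j\sim\Big(\frac1{q_j}-\frac1{q_i}\Big)^{-1}e^{-S}\qquad(j\notin\mathcal M_\star).
$$

Hence $s_2-1/m_\star=O(\varepsilon)=O(e^{-\tau/K})$. The second identity gives $z_m-1/M=O(e^{-\tau/M})$, so $t_2-1/M=O(e^{-\tau/M})$. Both errors are integrable, so $S-\tau/m_\star$ and $T-\tau/M$ have finite limits. Together with the third identity, this proves (4.1).

The leaders contribute $(1-\varepsilon)\log\frac{m_\star}{1-\varepsilon}=\log m_\star+O(\varepsilon)$ to $H_y$. Therefore

$$
H_y-\log m_\star=-\sum_{j\notin\mathcal M_\star}y_j\log y_j+O(\varepsilon)\sim\Big(\sum_{j\notin\mathcal M_\star}b_j\Big)\frac{\tau}{m_\star}e^{-\tau/m_\star}.
$$

Because $\alpha(1/m_\star+1/M)=1/m_\star$, the quantity $p^\alpha|\log p|$ is also asymptotic to a positive multiple of $\tau e^{-\tau/m_\star}$. This proves (4.2). $\square$

## 5 DISCUSSION

The simplification lies in the limits of $y$ and $z$. Parts (a) and (b) and the limit of $p$ already had short proofs, which we have only condensed.

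**Comparison with the scalar solution.** Anonymous (2026) obtains the two conditional limits from Lemmas C.2 and C.5, Propositions C.3 and C.6, and Remark C.4. For each block, that route integrates an inhomogeneous equation, introduces a clock, and identifies a normalizing sum. It then integrates again to relate the clock to $\tau$ and takes a limit, at a pole in one block and at infinity in the other. The clocks arise from the constant $-\sigma$ in the equation for $1/x_j$. Subtraction removes that constant, and all of these steps go with it.

**Comparison with log-ratio and Lyapunov arguments.** A proof can also be assembled from standard tools. In the identity $\frac{\mathrm d}{\mathrm d\tau}\log(y_i/y_j)=y_i-y_j$, the right side must be bounded away from zero. One does this by showing that order is preserved, that the leader keeps mass at least $1/K$, and that its relative lead never shrinks. The incorrect block is then usually handled separately, with relative entropy as a Lyapunov function (Hofbauer & Sigmund, 1998). For reciprocal gaps, the rate is the same for every pair, and its lower bound holds on the entire simplex. No preliminary analysis of the trajectory is needed, and order preservation becomes a by-product. The convergence theorem of Dexheimer et al. (2025) covers neither ties nor the incorrect block.

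The scalar solution remains useful for computing the accuracy–entropy curve at finite times. Like the original theorem, our results concern the mean-field flow (2.1) and make no claim about training with shared neural parameters.

## REPRODUCIBILITY STATEMENT

Sections 2 and 3 contain the complete proof of Theorem 3.1. No data or numerical computations are used.

## STATEMENT ON THE USE OF LARGE LANGUAGE MODELS

A large language model produced the arguments and the text of this paper.

## REFERENCES

Anonymous. Winner-take-all: Where exponential entropy collapse comes from in reinforcement learning for LLMs. Under review at ICLR 2027, 2026.

Liv G. d'Aliberti, Marwa Abdulhai, Sofiia Druchyna, Peter Henderson, and Manoel Horta Ribeiro. Measuring and mitigating solution mode collapse in RLVR. *arXiv preprint arXiv:2610.11064*, 2026.

Niklas Dexheimer, Sascha Gaudlitz, and Johannes Schmidt-Hieber. Spike-timing-dependent Hebbian learning as noisy gradient descent. *arXiv preprint arXiv:2505.10272*, 2025.

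Manfred Eigen and Peter Schuster. *The Hypercycle: A Principle of Natural Self-Organization*. Springer, 1979.

Josef Hofbauer and Karl Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

Yunlong Hou, Xintian Pan, Fengzhuo Zhang, Jiachun Pan, Zhichao Hou, Dirk Bergemann, and Zhuoran Yang. Diversity-preserving RLVR via information projection. *arXiv preprint arXiv:2612.38168*, 2026.

George R. Price. Selection and covariance. *Nature*, 227:520–521, 1970.

Ali Rad, Khashayar Filom, Darioush Keivan, Peyman Mohajerin Esfahani, and Ehsan Kamalinejad. Rate or fate? RLV$^\varepsilon$R: Reinforcement learning with verifiable noisy rewards. *arXiv preprint arXiv:2601.04411*, 2026.

Abhijeet Sinha, Sundari Elango, and Dianbo Liu. Expected return causes outcome-level mode collapse in reinforcement learning and how to fix it with inverse probability scaling. *arXiv preprint arXiv:2601.21669*, 2026.
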